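\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\title[The Exact Price of Local Kernel Selection]{The Exact Price of Local Kernel Selection in Anisotropic Regression with Unknown Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonparametric regression ; Local bandwidths ; Anisotropy ; Oracle inequalities ; Unknown design.}
\begin{abstract}
In random design regression on a cube, consider the oracle which chooses a different vector of bandwidths at each point, and let $R$ be its integrated risk. This paper determines, up to logarithmic factors, how closely this oracle can be approached in every dimension $d\geqslant 3$. If the design density lies between $\beta\leqslant 1/2$ and $F\geqslant 2$, the best risk that can be guaranteed is $\min\{(F^2R^2/\beta)^{1/3},R^{1/2}\}$. For the uniform design it is $R^{2/3}$, and the price of adaptation is $n^{1/3}$. One estimator reaches these bounds without knowing $R$, $\beta$ or $F$, for local polynomials of any fixed degree and a noise having only a bounded conditional variance. Moreover, in every dimension and for every design, the ratio of its pointwise risk to that of the oracle has a polylogarithmic mean.
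\end{abstract}
\maketitle
\tableofcontents
\noindent
\textbf{MSC2020:} 62G08 ; 62G05 ; 62C20.

\section{Introduction}\label{section_introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. observations with values in $\Omega\times\mathbb R$, where $\Omega := [0,1)^d$, such that
\begin{equation}\label{model}
Y_i = b(X_i) +\xi_i
\quad\textrm{and}\quad
\mathbb E(\xi_i|X_i) = 0.
\end{equation}
Both the regression function $b$ and the distribution $\mu$ of $X_1$ are unknown. A vector of bandwidths $h = (h_1,\dots,h_d)$ defines a window and a Nadaraya-Watson estimator (with $0/0 := 0$):
\begin{displaymath}
W_h(x) :=\{y\in\Omega : |y_q - x_q| < h_q\textrm{ for all }q\},
\qquad
\widehat b_h(x) :=
\frac{\sum_{i = 1}^{n}Y_i\mathbf 1_{W_h(x)}(X_i)}{\sum_{i = 1}^{n}\mathbf 1_{W_h(x)}(X_i)}.
\end{displaymath}
The mean squared error of $\widehat b_h(x)$ is at most a constant times
\begin{equation}\label{window_risk}
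\rho_h(x) := e(W_h(x))^2 +\frac{1}{n\mu(W_h(x))},
\end{equation}
where $e(W)$ is the uniform distance on $W$ between $b$ and the constants (or the polynomials of a given degree, for local polynomial estimators). An oracle knowing $b$ and $\mu$ would choose a new vector $h$ at each point, and would get the \emph{ideal local risk} $r_n(x) :=\inf_h\rho_h(x)$. This benchmark takes advantage of inhomogeneous smoothness, of an anisotropy which changes from point to point, and of the local mass of the design. There are two natural ways to compare an estimator $\widehat b$ with it.
\begin{itemize}
 \item One can integrate the ratio $\mathbb E((\widehat b(x) - b(x))^2)/r_n(x)$ with respect to $\mu$. This measures the price of adaptation at a typical point.
 \item One can compare the integrated risk of $\widehat b$ with $R_n :=\int r_nd\mu$. This is the usual form of an oracle inequality.
\end{itemize}
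When one kernel is used on the whole domain, oracle inequalities are available in great generality. For densities, see Lerasle et al. \cite{LMRB16} and the PCO method of Lacour, Massart and Rivoirard \cite{LMR17}. In regression, Comte and Marie \cite{CM21}, and then Halconruy and Marie \cite{HM20} for general anisotropic kernels, apply this method to $bf$ and to the design density $f$. The resulting bound on the quotient estimator of $b$ involves the risk of estimating $f$, and a factor $\beta^{-2}$ on the set $\{f\geqslant\beta\}$. The paper \cite{HM20} is the starting point of the present one, which asks what anisotropic kernel selection can achieve for $b$ itself when the kernel may depend on the point, and what the design really costs.
\\
Local selection is well understood for nested windows, where it costs a logarithmic factor: see Lepski, Mammen and Spokoiny \cite{LMS97}, Goldenshluger and Nemirovski \cite{GN97} and, for irregular designs, Ga\"iffas \cite{GAIFFAS05} and Kpotufe and Garg \cite{KG13}. Anisotropic windows are not nested. Selection rules for them are due to Kerkyacharian, Lepski and Picard \cite{KLP01}, Goldenshluger and Lepski \cite{GL08}, Lepski \cite{LEPSKI15}, and Lepski and Willer \cite{LW19}, in white noise and density models. In the oracle inequalities of \cite{GL08,LEPSKI15}, the bias of a kernel is enlarged by a supremum over all its competitors. This is enough to adapt to anisotropic smoothness classes, but the enlarged bias is not controlled by the behavior of $b$ on the window, so these results do not give a comparison with $r_n$. They also rely on commutation properties of the smoothers, which an irregular design destroys. Tree-based estimators (see Donoho \cite{DONOHO97}, Chatterjee and Goswami \cite{CG21}) compete with the best partition, whereas the ideal windows may cross each other.
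\\
\\
The present paper settles both comparisons with a single estimator $\widehat b$. On the one hand, for every dimension and \emph{every} probability measure $\mu$ on $\Omega$,
\begin{equation}\label{intro_relative}
\int_{\Omega}\frac{\mathbb E((\widehat b(x) - b(x))^2)}{r_n(x)}\mu(dx)
\leqslant\mathfrak c\log(n)^{d + 1}.
\end{equation}
For $d\geqslant 2$, no higher power of the ratio satisfies such a bound. On the other hand, for $d\geqslant 3$ and design densities between $\beta\leqslant 1/2$ and $F\geqslant 2$, up to logarithmic factors,
\begin{equation}\label{intro_law}
\inf_{\widetilde b}\sup_{R_n\leqslant R}
\mathbb E(\|\widetilde b - b\|_{\mu}^{2})
\asymp
\min\left\{\left(\frac{F^2}{\beta}\right)^{1/3}R^{2/3},R^{1/2}\right\}
\end{equation}
on the whole range from $R\asymp\log(n)^2/n$ to $R = 1$, and $\widehat b$ reaches the right-hand side. So, the best factor in an oracle inequality with respect to $R_n$ is $\min\{(F^2n/\beta)^{1/3},n^{1/2}\}$. No regularity of $b$ or of the design density is required.
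\\
The main step is the upper bound with the exponent $2/3$. Two windows of different shapes either have an intersection large enough to estimate $b$ on it, or they cross inside a much larger box. It is shown that all the conflicts between two given shapes in such a box are resolved by $O(\log(n))$ bits, whatever the number of windows involved. These bits are then learnt from the data.
\\
\\
Section \ref{section_ideal} defines the ideal local risk precisely. The estimator and its risk bounds are given in Section \ref{section_selection}, and the matching lower bounds in Section \ref{section_lower}. The proofs are gathered in the appendices.

\section{The ideal local risk}\label{section_ideal}
In all that follows, $n\geqslant 3$, an integer $k\geqslant 0$ is fixed, and $\mathcal P$ is the space of polynomials of degree at most $k$ in each variable. Unless otherwise stated, $\mathfrak c,\mathfrak c_1,\dots$ are positive constants depending only on $d$ and $k$, and the value of $\mathfrak c$ may change from line to line. Lebesgue's measure of a set $W$ is denoted by $|W|$, and the norm of $\mathbb L^2(\mu)$ by $\|.\|_{\mu}$.

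\begin{assumption}\label{assumption_model}
In Model (\ref{model}), $b$ is a Borel function from $\Omega$ into $[-1,1]$, and $\mathbb E(\xi_{1}^{2}|X_1)\leqslant 1$.
\end{assumption}
\noindent
Other known bounds on $b$ and on the conditional variance reduce to these by rescaling. For $W\subset\Omega$, consider
\begin{displaymath}
e(W) :=\inf_{P\in\mathcal P}\sup_{y\in W}|b(y) - P(y)|.
\end{displaymath}
With $\rho_h$ defined by (\ref{window_risk}) and $\mathcal H_n := (\mathbb Q\cap [n^{-2},1])^d$, the ideal local risk and the ideal integrated risk are
\begin{displaymath}
r_n(x) :=\inf_{h\in\mathcal H_n}\rho_h(x)
\quad\textrm{and}\quad
R_n = R_n(b,\mu) :=\int_{\Omega}r_n(x)\mu(dx).
\end{displaymath}
Since $e(W)$ is the supremum of $e$ over the finite subsets of $W$, the map $x\mapsto e(W_h(x))$ is lower semicontinuous, and $r_n$ is a Borel function. Moreover, $1/n\leqslant r_n\leqslant 2$, the upper bound being given by $h = (1,\dots,1)$. The following standard bound (see Gy\"orfi et al. \cite{GKKW02}, Chapter 5) shows that for $k = 0$, the oracle reaches $r_n$ under every design.

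\begin{proposition}\label{NW_bound}
Under Assumption \ref{assumption_model}, if $k = 0$, then $\mathbb E((\widehat b_h(x) - b(x))^2)\leqslant 4\rho_h(x)$ for every $x\in\Omega$ and $h\in\mathcal H_n$.
\end{proposition}
\noindent
For $k\geqslant 1$, $\rho_h$ is the usual bias-variance bound for local polynomial estimators under a regular design. Under an irregular design it may be optimistic, which only strengthens the upper bounds below.
\\
Let us say that $b$ has \emph{effective smoothness $\alpha$ at $x$} if there exist $P\in\mathcal P$ and $A,\alpha_1,\dots,\alpha_d > 0$ such that $1/\alpha =\sum_q1/\alpha_q$ and
\begin{displaymath}
|b(y) - P(y)|\leqslant A\sum_{q = 1}^{d}|y_q - x_q|^{\alpha_q}
\textrm{ $;$ }\forall y\in\Omega.
\end{displaymath}
All these parameters may depend on $x$ in an arbitrary way.

\begin{proposition}\label{ideal_rate}
Let $\mu$ be any probability measure on $\Omega$. For $\mu$-almost every $x$, if $b$ has effective smoothness $\alpha$ at $x$, then $r_n(x) = O(\log(n)^{d + 1}n^{-2\alpha/(2\alpha + 1)})$.
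\end{proposition}

\section{Local kernel selection}\label{section_selection}
\noindent
\textbf{Notation.} A \emph{shape} is a vector $s\in\mathbb N^d$, and $|s| := s_1 +\dots + s_d$. The half-open dyadic box with sides $2^{-s_1},\dots,2^{-s_d}$ containing $x$ is denoted by $B_s(x)$. Consider $J :=\lceil 2\log_2(n)\rceil$, and let $\mathcal D$ be the set of dyadic boxes with shape in $\{0,\dots,J\}^d$. Its cardinality is at most $n^{4d}$. For $B\in\mathcal D$, $\mathcal N(B)$ is a $1/n$-net of $\{P\in\mathcal P :\sup_B|P|\leqslant 2\}$ for the uniform norm on $B$, with at most $(5n)^{\dim\mathcal P}$ elements. Since $e(B)\leqslant 1$,
\begin{equation}\label{net}
\min_{g\in\mathcal N(B)}\sup_B|g - b|\leqslant e(B) +\frac{1}{n}.
\end{equation}
The estimator is built from an aggregation rule, pilot estimators, and codes which tell how to assemble the pilots.
\\
\\
\textbf{The aggregation rule.} An \emph{expert} is a Borel set $A\subset\Omega$ together with a Borel function $g : A\rightarrow [-2,2]$. Consider countably many experts $(A_j,g_j)$, weights $\pi_j > 0$ with $\sum_j\pi_j\leqslant 1$, and $N$ of the observations, relabelled from $1$ to $N$. Put $\theta := 1/30$, $\phi(z) := 1 + z + z^2/2$ and $w_{j,0} :=\pi_j$. For $i = 1,\dots,N$, define
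\begin{displaymath}
\overline g_i(x) :=\frac{\sum_{j : x\in A_j}w_{j,i - 1}g_j(x)}{\sum_{j : x\in A_j}w_{j,i - 1}},
\qquad
\Delta_{j,i} := (g_j -\overline g_i)(X_i)\mathbf 1_{A_j}(X_i)
\end{displaymath}
and
\begin{displaymath}
w_{j,i} := w_{j,i - 1}
\frac{\phi(\theta\Delta_{j,i}(Y_i -\overline g_i(X_i)))}{1 + 10\theta^2\Delta_{j,i}^{2}}.
\end{displaymath}
The \emph{aggregate} is $N^{-1}\sum_{i = 1}^{N}\overline g_i$. This rule combines three known ideas: the specialists of Freund et al. \cite{FSSW97}, the averaging of sequential predictors (see Juditsky et al. \cite{JRT08}), and the use of $\phi$ against heavy tails (see Catoni \cite{CATONI12}).
\\
\\
\textbf{The pilots.} Let $G$ be the smallest odd integer larger than $40d\log(n)$. If $n < 4G$, then $\widehat b := 0$, and the upper bounds below are trivial. Otherwise, take $G$ disjoint blocks of size $\lfloor n/(2G)\rfloor$ among the first $\lfloor n/2\rfloor$ observations. For $B\in\mathcal D$, aggregate the experts $(B,g)$, $g\in\mathcal N(B)$, with uniform weights, on each block. This gives $G$ polynomials on $B$. The pilot $p_B$ is their pointwise median, following the device of Nemirovski and Yudin \cite{NY83}.
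\\
\\
\textbf{The codes.} A code begins with three integers $T\in\{0,\dots,J\}$, $m\in\mathbb N$ and $z\in\mathbb Z$. For every $t\in\{0,\dots,T\}$ and every ordered pair of shapes with $|s| = |s'| = t$, it defines a function $a_{s,s'}$ on $\Omega$, meant to be accurate at $x$ as soon as one of the two boxes $B_s(x)$ and $B_{s'}(x)$ is a good window. Note that $B_s(x)\cap B_{s'}(x) = B_{s\vee s'}(x)$ and
\begin{equation}\label{modularity}
|s\vee s'| + |s\wedge s'| = 2t.
\end{equation}
\begin{itemize}
 \item If $|s\vee s'|\leqslant t + m$, the pair is \emph{close}, and $a_{s,s'}(x) := p_{B_{s\vee s'}(x)}(x)$.
 \item Otherwise, the pair is \emph{crossing}. The code then contains one \emph{key} for each dyadic box $Q$ of shape $s\wedge s'$, and this key defines $a_{s,s'}$ on $Q$.
\end{itemize}
To describe the keys, write $x = (u,v)$, where $u$ gathers the coordinates such that $s_q\leqslant s_q'$ and $v$ the other ones. Both groups are nonempty. Accordingly, $Q = Q'\times Q''$. The boxes of shape $s$ in $Q$ have the form $Q'\times V$ and are called \emph{rows}. Those of shape $s'$ have the form $U\times Q''$ and are called \emph{columns}.
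\\
Let $\Gamma$ be the set of multiples of $2^{-J}/(k + 1)$ in $[0,1)$, and call \emph{grid point} a point with coordinates in $\Gamma$. A dyadic interval $[a,a + l)$ with $l\geqslant 2^{-J}$ contains the grid points $a + il/(k + 1)$, $0\leqslant i\leqslant k$. So, there is a constant $\Lambda\geqslant 1$, depending only on $d$ and $k$, such that on any product of at most $d$ such intervals, a polynomial of degree at most $k$ in each variable is bounded by $\Lambda$ times its largest absolute value at the grid points of this product. There are three kinds of keys.
\begin{enumerate}
 \item The key ``row'' sets $a_{s,s'}(x) := p_{B_s(x)}(x)$.
 \item The key ``column'' sets $a_{s,s'}(x) := p_{B_{s'}(x)}(x)$.
 \item An interpolation key consists of two families of grid points $(u_i)$ and $(v_j)$, unisolvent for the polynomials of $\mathcal P$ in $u$ and in $v$ respectively, and of numbers $y_{i,j}\in [-1,1]\cap n^{-1}\mathbb Z$. Let $(\varphi_i)$ and $(\psi_j)$ be the associated Lagrange bases,
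 \begin{displaymath}
 U^+ :=\{u :\max_i|\varphi_i(u)|\leqslant\Lambda\}
 \quad\textrm{and}\quad
 V^+ :=\{v :\max_j|\psi_j(v)|\leqslant\Lambda\}.
 \end{displaymath}
 This key sets
 \begin{displaymath}
 a_{s,s'}(x) :=
 \begin{cases}
 p_{B_s(x)}(x) & \textrm{if }u\notin U^+,\\
 p_{B_{s'}(x)}(x) & \textrm{if }u\in U^+\textrm{ and }v\notin V^+,\\
 \sum_{i,j}y_{i,j}\varphi_i(u)\psi_j(v) & \textrm{if }u\in U^+\textrm{ and }v\in V^+.
 \end{cases}
 \end{displaymath}
\end{enumerate}
The shapes of a same level $t$ are merged by
\begin{displaymath}
a_t(x) :=\min_{|s| = t}\max_{|s'| = t}a_{s,s'}(x).
\end{displaymath}
The levels are merged in the spirit of Lepski's method. With $\tau_t := 2^{(t + z)/2}$, put $\overline a_T := a_T$ and, for $t = T - 1,\dots,0$, let $\overline a_t(x)$ be the point of $[\overline a_{t + 1}(x) - 2\tau_{t + 1},\overline a_{t + 1}(x) + 2\tau_{t + 1}]$ closest to $a_t(x)$. The function $g_{\gamma}$ associated with the code $\gamma$ is $\overline a_0$ truncated to $[-1,1]$.
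\\
\\
\textbf{The estimator.} Aggregate the following experts on the last $\lceil n/2\rceil$ observations:
\begin{itemize}
 \item The local experts $(B,g)$, for $B\in\mathcal D$ and $g\in\mathcal N(B)$, which share the weight $1/2$ equally.
 \item The global experts $(\Omega,g_{\gamma})$. The codes beginning with $(T,m,z)$ share the weight $2^{-m - |z|}/(12(J + 1))$ equally.
\end{itemize}
The estimator $\widehat b$ is this aggregate truncated to $[-1,1]$. It depends only on the data and on $k$. The first theorem bounds its relative risk.

\begin{theorem}\label{relative_bound}
Under Assumption \ref{assumption_model}, for every $d\geqslant 1$ and every probability measure $\mu$ on $\Omega$,
\begin{displaymath}
\int_{\Omega}\frac{\mathbb E((\widehat b(x) - b(x))^2)}{r_n(x)}\mu(dx)
\leqslant\mathfrak c_{\ref{relative_bound}}\log(n)^{d + 1}.
\end{displaymath}
\end{theorem}

\begin{corollary}\label{almost_everywhere}
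Fix a distribution of $(X_1,Y_1)$ fulfilling Assumption \ref{assumption_model}, and let $n$ go to infinity along the powers of $2$. For $\mu$-almost every $x$,
\begin{displaymath}
\mathbb E((\widehat b(x) - b(x))^2) = o(\log(n)^{d + 3}r_n(x)).
\end{displaymath}
If, in addition, $b$ has effective smoothness $\alpha$ at $x$, then this risk is $o(\log(n)^{2d + 4}n^{-2\alpha/(2\alpha + 1)})$.
\end{corollary}
\noindent
Indeed, by Theorem \ref{relative_bound}, the sum over $n = 2^j$ of the ratios multiplied by $j^{-(d + 3)}$ is $\mu$-integrable, hence finite almost everywhere. The second statement follows by Proposition \ref{ideal_rate}.
\\
Now, put $\kappa(\mu) := (\operatorname{ess\,sup}f)^2/\operatorname{ess\,inf}f$ if $\mu$ has a density $f$ bounded away from $0$ and $\infty$ on $\Omega$, and $\kappa(\mu) :=\infty$ otherwise. For $\kappa\in [1,\infty]$ and $R > 0$, consider
\begin{displaymath}
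\Psi(\kappa,R) :=\min\{(\kappa R^2)^{1/3},R^{1/2}\}.
\end{displaymath}
The next theorem is the main result of the paper.

\begin{theorem}\label{integrated_bound}
Under Assumption \ref{assumption_model}, for every $d\geqslant 1$ and every probability measure $\mu$ on $\Omega$,
\begin{displaymath}
\mathbb E(\|\widehat b - b\|_{\mu}^{2})
\leqslant\mathfrak c_{\ref{integrated_bound}}\log(n)^{d + 1}\Psi(\kappa(\mu),R_n(b,\mu)).
\end{displaymath}
\end{theorem}
\noindent
Finally, $\widehat b$ yields a bandwidth selection rule in which, as in the PCO method, each candidate is compared with a single reference. For $k = 0$, consider
\begin{displaymath}
\widehat h(x)\in\arg\min_{h\in\mathcal H_n}|\widehat b_h(x) -\widehat b(x)|.
\end{displaymath}
The minimum exists because $h\mapsto\widehat b_h(x)$ takes finitely many values, and ties are broken by a fixed enumeration of $\mathcal H_n$.

\begin{corollary}\label{selection}
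For $k = 0$, Theorems \ref{relative_bound} and \ref{integrated_bound} hold, with larger constants, for the Nadaraya-Watson estimator $x\mapsto\widehat b_{\widehat h(x)}(x)$.
\end{corollary}
\noindent
Indeed, its error at $x$ is at most $|\widehat b_h(x) - b(x)| + 2|\widehat b(x) - b(x)|$ for every $h\in\mathcal H_n$. By Proposition \ref{NW_bound}, its mean squared error is then at most $8r_n(x) + 8\mathbb E((\widehat b(x) - b(x))^2)$, and $R_n\leqslant 2\Psi(\kappa(\mu),R_n)$ because $R_n\leqslant 2$.

\begin{remark}
Theorem \ref{relative_bound} and the bound $R_{n}^{1/2}$ use the local experts only, whose number is polynomial in $n$. Specialists indexed by dyadic rectangles were used by Chatterjee and Goswami \cite{CG23} to get regret bounds on all the rectangles of a lattice, and Inequality (\ref{local_inequality}) below is of the same nature. The exponent $2/3$ comes from the codes. No efficient algorithm is claimed for this part, and the powers of $\log(n)$ have not been optimized.
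\end{remark}

\section{Lower bounds}\label{section_lower}
For $0 <\beta\leqslant 1/2$ and $F\geqslant 2$, let $\mathcal M(\beta,F)$ be the set of probability measures on $\Omega$ having a density with values in $[\beta,F]$. The lower bounds below hold for a standard Gaussian noise independent of the design, and even for estimators which know $\mu$.

\begin{theorem}\label{lower_bound}
Assume that $d\geqslant 3$. There is a universal constant $\mathfrak c_{\ref{lower_bound}}\geqslant 1$ such that, for every $\beta\in (0,1/2]$, $F\geqslant 2$ and $\varrho\in [1/n,1]$, there exist $\mu\in\mathcal M(\beta,F)$ and a finite set $\mathcal B$ of functions with values in $\{0,1\}$ satisfying
\begin{displaymath}
\max_{b\in\mathcal B}R_n(b,\mu)\leqslant\mathfrak c_{\ref{lower_bound}}\log(n)^2\varrho
\quad\textrm{and}\quad
\inf_{\widetilde b}\max_{b\in\mathcal B}
\mathbb E(\|\widetilde b - b\|_{\mu}^{2})
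\geqslant\frac{1}{256}\Psi\left(\frac{F^2}{\beta},\varrho\right).
\end{displaymath}
If $\beta = 1/2$ and $F = 2$, then $\mu$ is the uniform distribution.
\end{theorem}
\noindent
Together with Theorem \ref{integrated_bound}, this gives the law (\ref{intro_law}).

\begin{corollary}\label{exact_price}
Assume that $d\geqslant 3$, $0 <\beta\leqslant 1/2$ and $F\geqslant 2$, and put $\kappa := F^2/\beta$. Let the suprema range over the distributions fulfilling Assumption \ref{assumption_model} with $\mu\in\mathcal M(\beta,F)$. For every $R\in [\mathfrak c_{\ref{lower_bound}}\log(n)^2/n,1]$,
\begin{displaymath}
\frac{\Psi(\kappa,R)}{\mathfrak c\log(n)^{4/3}}
\leqslant
\inf_{\widetilde b}\sup_{R_n\leqslant R}\mathbb E(\|\widetilde b - b\|_{\mu}^{2})
\leqslant\mathfrak c\log(n)^{d + 1}\Psi(\kappa,R).
\end{displaymath}
Moreover, with $\Pi_n :=\min\{(\kappa n)^{1/3},n^{1/2}\}$,
\begin{displaymath}
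\frac{\Pi_n}{\mathfrak c\log(n)^2}
\leqslant
\inf_{\widetilde b}\sup\frac{\mathbb E(\|\widetilde b - b\|_{\mu}^{2})}{R_n(b,\mu)}
\leqslant\mathfrak c\log(n)^{d + 1}\Pi_n.
\end{displaymath}
The same bounds hold with $\kappa = 1$ when $\mu$ is restricted to be uniform.
\end{corollary}
\noindent
For the upper bounds, use that $\Psi$ is nondecreasing in both variables, that $R\mapsto\Psi(\kappa,R)/R$ is decreasing, and that $R_n\geqslant 1/n$. For the lower bounds, take $\varrho = R/(\mathfrak c_{\ref{lower_bound}}\log(n)^2)$, and then $\varrho = 1/n$.

\begin{remark}
The construction behind Theorem \ref{lower_bound} needs three coordinates. Theorem \ref{integrated_bound} is valid for $d\leqslant 2$, but it is not claimed to be optimal there.
\end{remark}
\noindent
The last proposition shows that Theorem \ref{relative_bound} extends neither to a higher power of the ratio nor to every point.

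\begin{proposition}\label{relative_lower_bound}
Assume that $d\geqslant 2$ and $n\geqslant 16$, and let $\widetilde b$ be any estimator.
\begin{enumerate}
 \item For every $p > 1$, there exist a design with a density bounded by $2$ and a function $b$ with values in $\{0,1\}$ such that
 \begin{displaymath}
 \int_{\Omega}\left(\frac{\mathbb E((\widetilde b(x) - b(x))^2)}{r_n(x)}\right)^p\mu(dx)
 \geqslant\frac{n^{p - 1}}{128\cdot 256^p}.
 \end{displaymath}
 \item For the uniform design, there exists a function $b$ with values in $\{0,1\}$ such that $\mathbb E((\widetilde b(0) - b(0))^2)\geqslant n^{1/2}r_n(0)/64$.
\end{enumerate}
\end{proposition}

\appendix
\section{Details on the ideal local risk: proofs of Propositions \ref{NW_bound} and \ref{ideal_rate}}
The following observation is used in this appendix and in the next one. For $h\in\mathcal H_n$, let $s(h)$ be the shape such that $h_q/2 < 2^{-s_q(h)}\leqslant h_q$ for every $q$. If $B = B_{s(h)}(x)$, and if $B^*$ is the trace on $\Omega$ of the concentric box with sides five times longer, then
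\begin{equation}\label{sandwich}
B\in\mathcal D,\quad
B\subset W_h(x)\subset B^*
\quad\textrm{and}\quad
|B|\geqslant 4^{-d}|W_h(x)|.
\end{equation}

\subsection{Proof of Proposition \ref{NW_bound}}
The number $N$ of design points in $W = W_h(x)$ is binomial with parameters $n$ and $\mu(W)$. Given the design, on $\{N\geqslant 1\}$, the bias of $\widehat b_h(x)$ is at most $2e(W)$ and its variance is at most $1/N\leqslant 2/(N + 1)$. On $\{N = 0\}$, the error is at most $1$. Both $\mathbb E(1/(N + 1))$ and $\mathbb P(N = 0)$ are bounded by $1/(n\mu(W))$. So, the mean squared error is at most $4e(W)^2 + 3/(n\mu(W))$.

\subsection{Proof of Proposition \ref{ideal_rate}}
Put $\varepsilon_s := (1 + |s|)^{-(d + 1)}$ for $s\in\mathbb N^d$. There are $2^{|s|}$ boxes of shape $s$, so
\begin{displaymath}
\mu\{x :\mu(B_s(x)) <\varepsilon_s2^{-|s|}\}\leqslant\varepsilon_s.
\end{displaymath}
These bounds are summable, and $\mu$-almost no point belongs to a dyadic box of mass zero. By Borel-Cantelli's lemma, for $\mu$-almost every $x$, there is $c(x) > 0$ such that $\mu(B_s(x))\geqslant c(x)\varepsilon_s2^{-|s|}$ for every $s$. Take $h\in\mathcal H_n$ with $h_q$ within a factor $2$ of $n^{-\alpha/((2\alpha + 1)\alpha_q)}$, which belongs to $[1/n,1]$. Then $e(W_h(x))^2 = O(n^{-2\alpha/(2\alpha + 1)})$ and $2^{-|s(h)|}\geqslant 4^{-d}n^{-1/(2\alpha + 1)}$. The result follows from (\ref{sandwich}).

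\section{Proofs of the upper bounds}

\subsection{Preliminary results}
Assumption \ref{assumption_model} is in force and $n\geqslant 4G$. The first two lemmas are probabilistic. The last two are deterministic, and contain the geometric part of the argument.

\begin{lemma}\label{lemma_aggregation}
The aggregate $\overline g$ of deterministic experts $(A_j,g_j)$, computed on $N$ observations, satisfies, for every $j$,
\begin{displaymath}
\mathbb E\left(\int_{A_j}(\overline g - b)^2d\mu\right)
\leqslant\int_{A_j}(g_j - b)^2d\mu +\frac{60\log(1/\pi_j)}{N}.
\end{displaymath}
\end{lemma}

\begin{lemma}\label{lemma_pilots}
Assume that $\mu$ has a density with values in $[\beta,F]$, where $0 <\beta\leqslant 1\leqslant F$. With probability at least $1 - 1/n$,
\begin{equation}\label{good_event}
\sup_B|p_B - b|^2\leqslant
\mathfrak c_{\ref{lemma_pilots}}\left(\frac{F}{\beta}e(B)^2 +\frac{\log(n)^2}{n\beta|B|}\right)
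\textrm{ $;$ }\forall B\in\mathcal D.
\end{equation}
\end{lemma}

\begin{lemma}\label{lemma_key}
Consider a crossing pair $(s,s')$, a dyadic box $Q$ of shape $s\wedge s'$, and $\eta > 0$. There exists a key, not depending on the data, with the following property. For every row or column $B$ of $Q$ such that $e(B)\leqslant\eta$, and every $x\in B$,
\begin{displaymath}
a_{s,s'}(x) = p_B(x)
\quad\textrm{or}\quad
|a_{s,s'}(x) - b(x)|\leqslant\mathfrak c_{\ref{lemma_key}}\left(\eta +\frac{1}{n}\right).
\end{displaymath}
\end{lemma}

\begin{lemma}\label{lemma_code}
Under the assumption of Lemma \ref{lemma_pilots}, let $m\in\mathbb N$ be such that $L := 4^d2^mF/\beta\leqslant n$. There exists a code $\gamma$, not depending on the data, whose weight satisfies
\begin{displaymath}
\log(1/\pi_{\gamma})\leqslant
\mathfrak c_{\ref{lemma_code}}\left(\log(n) +\log(n)^{2d - 1}\frac{nF^2}{\beta L^2}\right),
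\end{displaymath}
and such that, whenever (\ref{good_event}) holds,
\begin{displaymath}
(g_{\gamma}(x) - b(x))^2\leqslant\mathfrak c_{\ref{lemma_code}}\log(n)^2Lr_n(x)
\textrm{ $;$ }\forall x\in\Omega.
\end{displaymath}
\end{lemma}

\subsubsection{Proof of Lemma \ref{lemma_aggregation}}
The weights are positive because $\phi\geqslant 1/2$. Let $\mathbb E_i$ be the conditional expectation given $X_i$ and the first $i - 1$ observations, and consider
\begin{displaymath}
Z_{j,i} :=\theta\Delta_{j,i}(Y_i -\overline g_i(X_i))
\quad\textrm{and}\quad
\zeta_{j,i} :=\mathbb E_i(Z_{j,i}) =\theta\Delta_{j,i}(b -\overline g_i)(X_i).
\end{displaymath}
Since $|\Delta_{j,i}|\leqslant 4$ and $|b -\overline g_i|\leqslant 3$,
\begin{displaymath}
|\zeta_{j,i}|\leqslant\frac{1}{2}
\quad\textrm{and}\quad
\mathbb E_i(Z_{j,i}^{2})\leqslant 10\theta^2\Delta_{j,i}^{2}.
\end{displaymath}
On the one hand,
\begin{displaymath}
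\mathbb E_i(\phi(Z_{j,i}))\leqslant 1 +\zeta_{j,i} + 5\theta^2\Delta_{j,i}^{2}
\leqslant (1 +\zeta_{j,i})(1 + 10\theta^2\Delta_{j,i}^{2}).
\end{displaymath}
By the definition of $\overline g_i$, $\sum_jw_{j,i - 1}\zeta_{j,i} = 0$. So, $\mathbb E_i(\sum_jw_{j,i})\leqslant\sum_jw_{j,i - 1}$, and then $\mathbb E(w_{j,N})\leqslant 1$ for every $j$.
\\
On the other hand, $\phi(z)\phi(-z) = 1 + z^4/4\geqslant 1$, which gives $\log\phi(z)\geqslant -\log\phi(-z)\geqslant z - z^2/2$. Therefore,
\begin{displaymath}
\mathbb E_i\left(\log\frac{w_{j,i}}{w_{j,i - 1}}\right)
\geqslant\zeta_{j,i} - 15\theta^2\Delta_{j,i}^{2}
=\frac{\theta}{2}((\overline g_i - b)^2 - (g_j - b)^2)(X_i)\mathbf 1_{A_j}(X_i),
\end{displaymath}
where the equality uses $15\theta = 1/2$. By summing over $i$ and by Jensen's inequality,
\begin{displaymath}
0\geqslant\mathbb E(\log w_{j,N})\geqslant\log\pi_j +
\frac{1}{60}\sum_{i = 1}^{N}\mathbb E\left(\int_{A_j}((\overline g_i - b)^2 - (g_j - b)^2)d\mu\right).
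\end{displaymath}
The convexity of the square gives the result.

\subsubsection{Proof of Lemma \ref{lemma_pilots}}
Fix $B\in\mathcal D$ and a block. All the experts have the same set $B$, so their aggregate coincides on $B$ with a polynomial $\widehat P\in\mathcal P$. The block has at least $n/(4G)$ observations. By Lemma \ref{lemma_aggregation} and (\ref{net}),
\begin{displaymath}
\mathbb E\left(\int_B(\widehat P - b)^2d\mu\right)
\leqslant 2e(B)^2F|B| +\mathfrak c\frac{\log(n)^2}{n}.
\end{displaymath}
Let $P\in\mathcal P$ be such that $\sup_B|b - P| = e(B)$. By the equivalence of norms on $\mathcal P$ and by rescaling $B$ to the unit cube,
\begin{displaymath}
\sup_B|\widehat P - P|^2\leqslant\frac{\mathfrak c}{\beta|B|}\int_B(\widehat P - P)^2d\mu.
\end{displaymath}
So, for a suitable $\mathfrak c_{\ref{lemma_pilots}}$, $\mathbb E(\sup_B|\widehat P - b|^2)$ is at most a quarter of the right-hand side of (\ref{good_event}). By Markov's inequality, $\sup_B|\widehat P - b|^2$ exceeds this right-hand side with probability at most $1/4$. By Hoeffding's inequality, this happens for at least half of the blocks with probability at most $e^{-G/8}\leqslant n^{-5d}$. Outside this event, the median $p_B$ satisfies the required bound at every point of $B$. A union bound over $\mathcal D$ ends the proof.

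\subsubsection{Proof of Lemma \ref{lemma_key}}
Call a row or a column $B$ \emph{regular} if $e(B)\leqslant\eta$. If there is no regular column, the key ``row'' works. If there is no regular row, the key ``column'' works. Otherwise, write the union of the regular columns as $\mathsf U\times Q''$, and the union of the regular rows as $Q'\times\mathsf V$.
\\
The nodes are chosen by the maximal volume principle, as for Fekete points or for the cross approximation of matrices (see Goreinov and Tyrtyshnikov \cite{GT01}). Among the grid points of $\mathsf U$, choose $(u_i)$ maximizing the absolute value of the Vandermonde determinant of the polynomials in $u$. This maximum is positive, because $\mathsf U$ contains a product of sets of $k + 1$ points of $\Gamma$. By Cramer's rule, $|\varphi_i|\leqslant 1$ at the grid points of $\mathsf U$. Since $\mathsf U$ is a union of dyadic boxes with sides at least $2^{-J}$, it follows that $\mathsf U\subset U^+$. Choose $(v_j)$ in $\mathsf V$ in the same way, so that $\mathsf V\subset V^+$, and choose $y_{i,j}$ within $1/n$ of $b(u_i,v_j)$.
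\\
Put $M := (k + 1)^d\Lambda$. Then $\sum_i|\varphi_i|\leqslant M$ on $U^+$ and $\sum_j|\psi_j|\leqslant M$ on $V^+$. Consider a point $x = (u,v)$ of a regular row $B$, so that $v\in\mathsf V\subset V^+$. If $u\notin U^+$, then $a_{s,s'}(x) = p_B(x)$. Assume that $u\in U^+$. The function $b(.,v)$ is within $\eta$ of a polynomial on the whole of $Q'$, and the interpolation reproduces this polynomial. So,
\begin{displaymath}
\left|b(u,v) -\sum_i\varphi_i(u)b(u_i,v)\right|\leqslant (1 + M)\eta.
\end{displaymath}
Moreover, since $u_i\in\mathsf U$, the function $b(u_i,.)$ is within $\eta$ of a polynomial on the whole of $Q''$. So, for every $i$,
\begin{displaymath}
\left|b(u_i,v) -\sum_j\psi_j(v)b(u_i,v_j)\right|\leqslant (1 + M)\eta.
\end{displaymath}
Therefore, $|a_{s,s'}(x) - b(x)|\leqslant (1 + M)^2\eta + M^2/n$.
\\
Finally, consider a point $x = (u,v)$ of a regular column $B$, so that $u\in\mathsf U\subset U^+$. If $v\notin V^+$, then $a_{s,s'}(x) = p_B(x)$. If $v\in V^+$, the previous computation applies with the roles of $u$ and $v$ exchanged.

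\subsubsection{Proof of Lemma \ref{lemma_code}}
For $t\in\mathbb N$, define $\eta_t > 0$ by
\begin{displaymath}
\eta_{t}^{2} :=\frac{2^t}{4^dnF},
\quad\textrm{so that}\quad
L\eta_{t}^{2} =\frac{2^{t + m}}{n\beta}.
\end{displaymath}
Let $T$ be the largest integer such that $L\eta_{T}^{2}\leqslant 1$. Since $L\leqslant n$ and $\beta\leqslant 1$, $0\leqslant T\leqslant J$. At each level $t\leqslant T$, the code $\gamma$ uses the keys given by Lemma \ref{lemma_key} for $\eta =\eta_t$. The integer $z$ is chosen in Step 2.
\\
\\
\textbf{Step 1 (ideal windows).} Fix $x\in\Omega$, and let $t(x)$ be the smallest $t$ such that $\eta_{t}^{2}\geqslant 2r_n(x)$. Since $\eta_{0}^{2} < 1/n\leqslant r_n(x)$,
\begin{equation}\label{level}
2r_n(x)\leqslant\eta_{t(x)}^{2} < 4r_n(x).
\end{equation}
Choose $h\in\mathcal H_n$ such that $\rho_h(x)\leqslant 2r_n(x)$. By (\ref{sandwich}), the box $B = B_{s(h)}(x)$ satisfies $e(B)\leqslant\eta_{t(x)}$ and
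\begin{displaymath}
|B|\geqslant\frac{\mu(W_h(x))}{4^dF}\geqslant\frac{1}{4^dnF\eta_{t(x)}^{2}} = 2^{-t(x)}.
\end{displaymath}
By taking sub-boxes of $B$, for every $t$ with $t(x)\leqslant t\leqslant T$, there is a shape $s^*$ such that $|s^*| = t$ and $e(B_{s^*}(x))\leqslant\eta_t$.
\\
\\
\textbf{Step 2 (one level).} Fix such $t$ and $s^*$. By (\ref{good_event}), every $B\in\mathcal D$ such that $e(B)\leqslant\eta_t$ and $|B|\geqslant 2^{-t - m}$ satisfies
\begin{equation}\label{pilot_level}
\sup_B|p_B - b|^2\leqslant 2\mathfrak c_{\ref{lemma_pilots}}\log(n)^2L\eta_{t}^{2}.
\end{equation}
Consider a pair $(s,s')$ of level $t$ with $s^*\in\{s,s'\}$. If it is close, then (\ref{pilot_level}) applies to $B_{s\vee s'}(x)\subset B_{s^*}(x)$. If it is crossing, then Lemma \ref{lemma_key} and (\ref{pilot_level}) apply to $B_{s^*}(x)$. Since $L\geqslant 1$ and $L\eta_{t}^{2}\geqslant 1/n$, there is a constant $\mathfrak c_1\geqslant 1$ such that, in both cases,
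\begin{displaymath}
(a_{s,s'}(x) - b(x))^2\leqslant\mathfrak c_1\log(n)^2L\eta_{t}^{2}.
\end{displaymath}
Let $z$ be the smallest integer such that $2^z\geqslant\mathfrak c_1\log(n)^22^m/(n\beta)$. It depends neither on $x$ nor on $t$, and
\begin{equation}\label{threshold}
\mathfrak c_1\log(n)^2L\eta_{t}^{2}\leqslant\tau_{t}^{2}\leqslant 2\mathfrak c_1\log(n)^2L\eta_{t}^{2}.
\end{equation}
Then,
\begin{displaymath}
b(x) -\tau_t\leqslant\min_{|s| = t}a_{s,s^*}(x)\leqslant a_t(x)\leqslant\max_{|s'| = t}a_{s^*,s'}(x)\leqslant b(x) +\tau_t.
\end{displaymath}
\textbf{Step 3 (all levels).} Assume that $t(x)\leqslant T$. By Step 2, $|a_t(x) - a_{t + 1}(x)|\leqslant 2\tau_{t + 1}$ for $t(x)\leqslant t < T$. By descending induction, $\overline a_{t(x)}(x) = a_{t(x)}(x)$. So,
\begin{displaymath}
|g_{\gamma}(x) - b(x)|\leqslant\tau_{t(x)} + 2\sum_{t = 1}^{t(x)}\tau_t\leqslant 8\tau_{t(x)},
\end{displaymath}
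and the announced bound follows from (\ref{level}) and (\ref{threshold}). If $t(x) > T$, then $4Lr_n(x) > L\eta_{t(x)}^{2} > 1$, and $(g_{\gamma}(x) - b(x))^2\leqslant 4\leqslant 16Lr_n(x)$.
\\
\\
\textbf{Step 4 (weight of the code).} By (\ref{modularity}), a crossing pair of level $t$ satisfies $|s\wedge s'| < t - m$, so it requires at most $2^{t - m}$ keys. There are at most $(J + 1)^{2d - 2}$ pairs at each level. Since $2^{T + m}\leqslant n\beta$, the number of keys in a code beginning with $(T,m,z)$ is at most
\begin{displaymath}
2(J + 1)^{2d - 2}2^{T - m}
\leqslant 2(J + 1)^{2d - 2}\frac{n\beta}{4^m}
= 2\cdot 16^d(J + 1)^{2d - 2}\frac{nF^2}{\beta L^2}.
\end{displaymath}
A key is made of a bounded number of elements of $\Gamma$ and of $[-1,1]\cap n^{-1}\mathbb Z$, so it takes at most $n^{\mathfrak c}$ values. Finally, $1\leqslant 2^m\leqslant 2^m/\beta\leqslant n$, which gives $m + |z|\leqslant\mathfrak c\log(n)$. The bound on $\log(1/\pi_{\gamma})$ follows.

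\subsection{Proof of Theorem \ref{relative_bound}}
There are at most $n^{\mathfrak c}$ local experts. By Lemma \ref{lemma_aggregation}, applied conditionally on the first half of the sample, and by (\ref{net}),
\begin{equation}\label{local_inequality}
\mathbb E\left(\int_B(\widehat b - b)^2d\mu\right)
\leqslant 2e(B)^2\mu(B) +\mathfrak c\frac{\log(n)}{n}
\textrm{ $;$ }\forall B\in\mathcal D.
\end{equation}
Put $\rho(B) := e(B)^2 + 1/(n\mu(B^*))$. By (\ref{sandwich}), $\rho_h(x)\geqslant\rho(B_{s(h)}(x))$ for every $h\in\mathcal H_n$, and then
\begin{displaymath}
\frac{1}{r_n(x)}\leqslant\sum_{B\in\mathcal D}\frac{\mathbf 1_B(x)}{\rho(B)}.
\end{displaymath}
So, by (\ref{local_inequality}),
\begin{displaymath}
\int_{\Omega}\frac{\mathbb E((\widehat b(x) - b(x))^2)}{r_n(x)}\mu(dx)
\leqslant\sum_{B\in\mathcal D}(2\mu(B) +\mathfrak c\log(n)\mu(B^*)).
\end{displaymath}
There are $(J + 1)^d$ shapes and, for each of them, a point belongs to at most $5^d$ of the boxes $B^*$. The last sum is therefore at most $\mathfrak c\log(n)^{d + 1}$.

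\subsection{Proof of Theorem \ref{integrated_bound}}
The two terms of the minimum are treated in two steps. Write $\kappa :=\kappa(\mu)$.
\\
\\
\textbf{Step 1.} The function $E(x) :=\mathbb E((\widehat b(x) - b(x))^2)$ is bounded by $4$. By Cauchy-Schwarz's inequality and Theorem \ref{relative_bound},
\begin{displaymath}
\int_{\Omega}Ed\mu\leqslant 2\int_{\Omega}\left(\frac{E}{r_n}\right)^{1/2}r_{n}^{1/2}d\mu
\leqslant\mathfrak c\log(n)^{(d + 1)/2}R_{n}^{1/2}.
\end{displaymath}
This proves the theorem when $\kappa^2R_n > 1$, because $\Psi(\kappa,R_n) = R_{n}^{1/2}$ in this case.
\\
\\
\textbf{Step 2.} Assume that $\kappa^2R_n\leqslant 1$, and let $\beta$ and $F$ be the essential infimum and supremum of the density. Consider
\begin{displaymath}
L_0 :=\left(\frac{\kappa}{R_n}\right)^{1/3}\log(n)^{d - 1}.
\end{displaymath}
Since $L_0\geqslant\kappa\geqslant F/\beta$, there is $m\in\mathbb N$ such that $L := 4^d2^mF/\beta$ belongs to $[4^dL_0,2\cdot 4^dL_0]$. If $L\leqslant n$, apply Lemma \ref{lemma_aggregation}, conditionally on the first half of the sample, to the global expert given by Lemma \ref{lemma_code}. By Lemma \ref{lemma_pilots}, the event on which (\ref{good_event}) fails contributes at most $4/n$ to $\mathbb E(\|g_{\gamma} - b\|_{\mu}^{2})$. So,
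\begin{equation}\label{tradeoff}
\mathbb E(\|\widehat b - b\|_{\mu}^{2})
\leqslant\mathfrak c\left(\log(n)^2LR_n +\log(n)^{2d - 1}\frac{\kappa}{L^2} +\frac{\log(n)}{n}\right).
\end{equation}
If $L > n$, then $LR_n > 1$ and (\ref{tradeoff}) is trivial. By the choice of $L$, the first two terms are at most constant multiples of $\log(n)^{d + 1}(\kappa R_{n}^{2})^{1/3}$ and $\log(n)(\kappa R_{n}^{2})^{1/3}$ respectively. The third one is smaller than the first one, because $R_n\geqslant 1/n$. Since $\Psi(\kappa,R_n) = (\kappa R_{n}^{2})^{1/3}$, the theorem is proved.

\section{Proofs of the lower bounds}

\subsection{A family of designs}
Consider $0 <\beta'\leqslant 1\leqslant F'$ and $0 < w\leqslant 1/(4F')$. Split $\Omega$ into a center, two arms and a background:
\begin{displaymath}
Z :=\{x_1 < w,\ x_2 < w\},\quad
A_1 :=\{x_1 < w\leqslant x_2\},\quad
A_0 :=\{x_2 < w\leqslant x_1\},\quad
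S :=\{x_1\geqslant w,\ x_2\geqslant w\}.
\end{displaymath}
Let $\mu$ have the density $f$ equal to $\beta'$ on $Z$, to $F'$ on $A_0\cup A_1$, and constant on $S$. Since $\mu(\Omega\setminus S)\leqslant 2F'w\leqslant 1/2$ and $|S|\geqslant 9/16$, the value of $f$ on $S$ belongs to $[1/2,2]$. If $\beta' = F' = 1$, then $\mu$ is uniform. All the regression functions below are equal to $1$ on $A_1$ and to $0$ on $A_0\cup S$. So, a point of the center can extend its window along one of the arms, whether its value is $0$ or $1$.
\\
The following two-point bound is classical (see Tsybakov \cite{TSYBAKOV09}, Chapter 2). Assume that $b_0 = 0$ and $b_1 = 1$ on a set $C$ such that $\mu(C)\leqslant 1/n$, and that $b_0 = b_1$ elsewhere. For a standard Gaussian noise, the Kullback-Leibler divergence between the two distributions of the sample is $n\mu(C)/2\leqslant 1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $y^2 + (y - 1)^2\geqslant 1/2$ for every $y\in\mathbb R$, any estimator satisfies
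\begin{equation}\label{two_points}
\mathbb E_{b_0}((\widetilde b(x) - b_0(x))^2) +\mathbb E_{b_1}((\widetilde b(x) - b_1(x))^2)\geqslant\frac{1}{4}
\textrm{ $;$ }\forall x\in C.
\end{equation}

\subsection{Proof of Theorem \ref{lower_bound}}
Put $\kappa' :=\min\{F^2/(8\beta),\varrho^{-1/2}\}\geqslant 1$. By continuity, there are $\beta'\in [2\beta,1]$ and $F'\in [1,F/2]$ such that $F'^2/\beta' =\kappa'$. Consider
\begin{displaymath}
w :=\frac{1}{4}\left(\frac{\varrho F'}{\beta'^2}\right)^{1/3}.
\end{displaymath}
Then $4F'w = (\varrho\kappa'^2)^{1/3}\leqslant 1$, so the design of the previous subsection is well defined and belongs to $\mathcal M(\beta,F)$. Note that $f\leqslant n$, because $F'^2\leqslant\kappa'\leqslant n^{1/2}$, and that
\begin{displaymath}
\mu(Z) =\beta'w^2 =\frac{(\kappa'\varrho^2)^{1/3}}{16}\geqslant\frac{1}{32}\Psi\left(\frac{F^2}{\beta},\varrho\right).
\end{displaymath}
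Split $[0,1)$ into $N :=\lceil n\beta'w^2\rceil\leqslant n$ intervals $I_1,\dots,I_N$ of the same length, and put $Z_i :=\{x\in Z : x_3\in I_i\}$. The set $\mathcal B$ consists of the functions
\begin{displaymath}
b_{\omega} :=\mathbf 1_{A_1} +\sum_{i = 1}^{N}\omega_i\mathbf 1_{Z_i}
\textrm{ $;$ }\omega\in\{0,1\}^N.
\end{displaymath}
\textbf{Step 1 (risk of an estimator).} Since $\mu(Z_i)\leqslant 1/n$, Inequality (\ref{two_points}) applies to any two vectors $\omega$ which differ only at the index $i$. By averaging over $\omega$, as in Assouad's lemma,
\begin{displaymath}
\max_{b\in\mathcal B}\mathbb E(\|\widetilde b - b\|_{\mu}^{2})
\geqslant\frac{\mu(Z)}{8}\geqslant\frac{1}{256}\Psi\left(\frac{F^2}{\beta},\varrho\right).
\end{displaymath}
\textbf{Step 2 (risk of the oracle).} Fix $\omega$. For $x\in\Omega$, put $\delta_1 := |x_1 - w|$ and $\delta_2 := |x_2 - w|$, and let $\delta_3$ be the distance from $x_3$ to $N^{-1}\mathbb Z$. Discard the points such that $\min\{\delta_1,\delta_2\} < 2n^{-2}$, and the points of $Z$ such that $\delta_3 < 2n^{-2}$. Their total mass is at most $12/n$, and $r_n\leqslant 2$. For the other points, each bandwidth $h_q$ below is either $1$ or a rational number in $[\delta_q/2,\delta_q]$. Note that $\int_{2n^{-2}\leqslant |y|\leqslant 1}dy/|y|\leqslant 4\log(n)$.
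\begin{itemize}
 \item If $x\notin Z$, take $h_q\in [\delta_q/2,\delta_q]$ for $q = 1,2$, and $h_q = 1$ otherwise. Both $b_{\omega}$ and $f$ are constant on $W_h(x)$, and $|W_h(x)|\geqslant\delta_1\delta_2/4$. So, $r_n(x)f(x)\leqslant 4/(n\delta_1\delta_2)$. These points contribute at most $64\log(n)^2/n$ to $R_n$.
 \item If $x\in Z_i$ and $\omega_i = 1$, take $h_q\in [\delta_q/2,\delta_q]$ for $q = 1,3$, and $h_q = 1$ otherwise. Then $W_h(x)\subset Z_i\cup A_1$, where $b_{\omega} = 1$, and
 \begin{displaymath}
 \mu(W_h(x))\geqslant F'(1 - w)\frac{\delta_1\delta_3}{4}\geqslant\frac{F'\delta_1\delta_3}{8}.
 \end{displaymath}
 So, $Z_i$ contributes at most $128\beta'w\log(n)^2/(nF')$ to $R_n$.
 \item If $x\in Z_i$ and $\omega_i = 0$, the same bound holds, with $\delta_2$ and $A_0$ instead of $\delta_1$ and $A_1$.
\end{itemize}
Since $N\leqslant n\beta'w^2 + 1$ and $\beta'w\leqslant F'$, there is a universal constant $\mathfrak c$ such that
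\begin{displaymath}
R_n(b_{\omega},\mu)\leqslant\mathfrak c\log(n)^2\left(\frac{1}{n} +\frac{\beta'^2w^3}{F'}\right)
\leqslant 2\mathfrak c\log(n)^2\varrho.
\end{displaymath}
Only windows on which $b_{\omega}$ is constant have been used, so this holds for every $k$.

\subsection{Proof of Proposition \ref{relative_lower_bound}}
Take $F' = 1$, $b_0 :=\mathbf 1_{A_1}$ and $b_1 :=\mathbf 1_{A_1\cup Z}$. For the first statement, take $(\beta',w) = (1/n,1/4)$, and for the second one, $(\beta',w) = (1,n^{-1/2})$. In both cases, $\mu(Z)\leqslant 1/n$.
\\
Consider $x\in Z' :=\{x_1 < w/2,\ x_2 < w/2\}$. The function $b_1$ is constant on $W_h(x)$ if $h_1\in [w/4,w/2]$ and the other bandwidths are equal to $1$. This window has mass at least $(1 - w)w/4\geqslant w/8$. The same holds for $b_0$ with $h_2$ instead of $h_1$. So, $r_n(x)\leqslant 8/(nw)$ for both functions. By (\ref{two_points}), at every $x\in Z'$, at least one of them satisfies
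\begin{displaymath}
\frac{\mathbb E((\widetilde b(x) - b(x))^2)}{r_n(x)}\geqslant\frac{nw}{64}.
\end{displaymath}
With $w = n^{-1/2}$ and $x = 0$, this is the second statement. With $w = 1/4$, one of the two functions has a ratio at least $n/256$ on a set of mass at least $\mu(Z')/2 = 1/(128n)$, which gives the first statement.

\end{document}
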